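# A Tight Square-Root Lower Bound for Drone Delivery Packing in Launch Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the drone delivery packing problem, deliveries with time intervals and energy costs must be divided among as few identical drones as possible. Jana and Mandal gave algorithms that use at most $2OPT+\Delta+1$ and $2OPT+\omega$ drones, where $\Delta$ is the maximum degree and $\omega$ the maximum clique size of the interval graph. We ask how far the factor 2 can be lowered.

We study *sweep algorithms*, which know all costs in advance, see the intervals in launch order, and assign each delivery at once. If $\omega\ge2$ and $OPT$ is large compared with $\omega$, every sweep algorithm, even a randomized one, can be forced to use $OPT+\Omega(\sqrt{\omega\,OPT})$ drones. A sweep algorithm that knows $\omega$ matches this bound. For sweep algorithms and small $\varepsilon$, the least $C$ in a guarantee $(1+\varepsilon)OPT+C\omega+o(OPT)$ is $\Theta(1/\varepsilon)$. Offline, $C=O(\log(1/\varepsilon))$ suffices.

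The parameter $\Delta$ behaves differently. If the costs alone fit into $m$ batteries, a sweep algorithm needs only $m+O(\Delta)$ drones. Offline, $m+\Delta$ drones suffice, and this bound is attained.

## 1 Introduction

A truck that carries drones along a fixed route can serve customers without driving to each of them. The operator wants to load as few drones as possible. Jana and Mandal [10] formalized this as the *drone delivery packing problem* (DDP). Their two algorithms use at most $2OPT+\Delta+1$ and $2OPT+\omega$ drones. On a long route only a small share of the parcels is in the air at any moment. Then $\omega$ is much smaller than $OPT$, and the factor 2 accounts for most of the possible loss.

*Challenges:* A factor close to 1 requires nearly every battery to be used up. This calls for a plan that combines the costs carefully. But the drone for which a parcel was planned may be away when the parcel is due. By the time it returns, every parcel that suits its remaining charge may have left. At most $\omega-1$ drones are away at any launch, so one might hope that $O(\omega)$ reserve drones make up for this. We show that they do not.

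*Dispatching in launch order:* The first algorithm of [10] assigns the deliveries irrevocably in order of launch time. So does the second, when its colouring and packing steps are run from left to right. Such algorithms are subject to the lower bounds for online bin packing, which have nothing to do with conflicts. We remove that obstacle by giving the algorithm the whole sequence of costs in advance and unlimited computing time. Only the intervals are revealed as the truck moves. We call this a *sweep algorithm*.

**Contributions.** Let $BP\le OPT$ be the number of drones needed when the intervals are ignored.

- We prove that, for all $k,m\ge1$, every deterministic sweep algorithm uses at least $m+\sqrt{km/2}-3k/4$ drones on some instance with $BP=m$, $\omega\le k+1$ and $OPT\le m+\lceil k/2\rceil$. For randomized sweep algorithms the bound is $m+(\sqrt{km}-k)/6$ in expectation (Theorem 3.4).
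- We give a matching sweep algorithm. From a packing of the costs into $m$ batteries, it produces a solution with at most $(1+\varepsilon)m+41\omega/\varepsilon$ drones, for any chosen $0<\varepsilon\le1$. If $\omega$ is known, it uses at most $m+11\sqrt{\omega m}+12\omega$ drones (Theorem 4.3).
- We show that the square root comes from the combination of launch order and the parameter $\omega$. It disappears if $\omega$ is replaced by $\Delta$, or if all intervals are known in advance (Theorems 4.6–4.8).
- We show that the analysis in [10] is tight up to three drones, with the second algorithm run from left to right (Proposition 3.1).

The table gives the best worst-case number of drones on instances with $BP=m$. The sweep algorithms in it are told the parameter, and $\omega\ge2$.

| Parameter | Bound of [10] | Sweep algorithms | Offline |
|---|---|---|---|
| $\omega$ | $2OPT+\omega$ | $m+\Theta(\sqrt{\omega m}+\omega)$ | between $m+\omega-1$ and $m+O(\omega\log(2+m/\omega))$ |
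| $\Delta$ | $2OPT+\Delta+1$ | between $m+\Delta$ and $m+2\Delta$ | exactly $m+\Delta$ |

The lower bounds need no complexity assumption. The square-root bound applies to sweep algorithms only. In polynomial time, the upper bounds hold with $m=OPT+O(1+\log^2 OPT)$.

**Related Work.** *Betti Sorbelli et al.* [1] studied profit maximization with a fixed fleet in the same truck-and-drone model. *Jana and Mandal* [11] refined the bound $2OPT+\omega$ in terms of the extreme costs and added battery stations. *Jana et al.* [9] gave 3-competitive and 2.7-competitive online algorithms. These are sweep algorithms that do not use the costs in advance.

DDP is bin packing with conflicts on an interval graph. *Jansen and Öhring* [7] introduced bin packing with conflicts and the method of colouring first and packing afterwards. *Epstein and Levin* [5] obtained the ratio $7/3$ for interval graphs. *Doron-Arad and Shachnai* [4] ruled out an asymptotic approximation scheme for bipartite and split graphs, unless P = NP. For disjoint unions of cliques, *Oh and Son* [14] proved the bound $1.7\,OPT+2.19\,\omega$, and *Doron-Arad, Kulik and Shachnai* [3] gave an asymptotic approximation scheme.

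The closest earlier result is the offline scheme of *Jansen* [8] for $d$-inductive graphs with constant $d$. It uses $(1+\varepsilon)OPT+O(d/\varepsilon^2)$ bins, and an interval graph is $(\omega-1)$-inductive. We know of no earlier lower bound on the trade-off between the coefficients of $OPT$ and $\omega$ when the costs are known in advance.

Our sweep algorithm uses the linear grouping of *Fernandez de la Vega and Lueker* [6]. Exchanging items between slots of one rounded size to avoid conflicts also appears in [3]. Shrinking time windows are a standard device of adversaries for online interval problems; see [2] for background on online algorithms. The layers in Theorem 4.8 resemble those of *Kierstead and Trotter* [13], and the peeling steps there are standard for sparse graphs.

**Roadmap.** Section 2 fixes the model. Section 3 proves the lower bounds. Section 4 presents the algorithms, and Section 5 concludes.

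## 2 Model and Preliminaries

**Model:** We scale the battery budget to $B=1$. Delivery $j\in\{1,\dots,n\}$ has a cost $c_j\in(0,1]$ and a closed interval $I_j=[t_j^L,t_j^R]$. The numbering satisfies $t_1^L\le\dots\le t_n^L$. Two deliveries *conflict* if their intervals meet, and are *compatible* otherwise. The *load* of a drone is the total cost of its deliveries.

A *plan* assigns the deliveries to drones so that every load is at most 1. It may contain conflicts. Thus $BP$ is the least number of drones in a plan. The algorithm of Karmarkar and Karp [12] finds a plan with $BP+O(1+\log^2BP)$ drones in polynomial time, from the costs alone.

**Graph.** The interval graph $G$ joins conflicting deliveries. Its maximum degree is $\Delta$ and its maximum clique size is $\omega$. The earlier neighbours of $j$ all contain $t_j^L$, so there are at most $\omega-1$ of them.

When $j$ is launched, a drone is *busy* if it has been assigned an earlier neighbour of $j$, and *idle* otherwise. At most $\omega-1$ drones are busy.

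**Definition 2.1 (DDP).** A *solution* is a plan in which no drone has two conflicting deliveries. DDP asks for a solution with the least number $OPT$ of drones.

**Definition 2.2 (Sweep algorithm).** A sweep algorithm first receives $c_1,\dots,c_n$. Then, for $j=1,\dots,n$, it is shown $I_j$ and irrevocably assigns $j$ to an idle drone with enough remaining charge, possibly a new one. A randomized sweep algorithm is measured by its expected number of drones on an instance that is fixed in advance.

We use one fact from [10]. The second algorithm there runs in polynomial time, and its analysis shows that it uses at most $2\sum_jc_j+\omega$ drones.

## 3 Problem Hardness for Sweep Algorithms

We first examine the two algorithms of [10], and then all sweep algorithms.

### 3.1 A Tight Example for the Greedy Algorithms

The first algorithm of [10] gives each delivery to the idle used drone of least load, and opens a new drone if this is impossible. The second colours $G$ with $\omega$ colours and applies the same rule to each colour class separately. Run from left to right, it gives each interval the least available colour and packs each class in launch order.

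**Proposition 3.1.** *For every $w\ge2$ there is an instance with $\omega=\Delta+1=w$ and $OPT\le w+1$ on which the first algorithm, and the second run from left to right, use $3w-1\ge2OPT+\omega-3$ drones.*

*Proof.* Let $\gamma=1/(12w)$. There are $4w$ rounds in disjoint time ranges, each a clique of $w$ deliveries. A round launches $w-1$ tiny deliveries of cost $\gamma/(2w)$ and then one main delivery. The main delivery costs $\frac12-\gamma$ in odd rounds and $3\gamma$ in even rounds.

Put the main deliveries of the even rounds on one drone, and the other main deliveries in pairs on $w$ further drones. In each round, at least $w-1$ of these $w$ drones are free to take a tiny delivery. Each drone receives tiny deliveries of total cost at most $2\gamma$. Hence $OPT\le w+1$.

Both algorithms keep all tiny deliveries on the first $w-1$ drones, which are therefore busy at every main launch. Each even round raises the load of the newest drone to $\frac12+2\gamma$. So each odd round opens a new drone, and the total is $w-1+2w$. ∎

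### 3.2 The Hard Instances

Fix integers $k,m\ge1$, $t\ge0$ and $D_1,\dots,D_t\ge1$ with $\sum_iD_i\le m$. The instance has $t$ phases.

*Costs.* Let $h_i=\frac13+\frac{i}{7t}$, so that $\frac13<h_1<\dots<h_t<\frac12$. Phase $i$ launches $D_i$ *heavy* deliveries of cost $1-h_i$, and then $D_i$ *light* deliveries of cost $h_i$. After the last phase come $m-\sum_iD_i$ deliveries of cost 1, which conflict with nothing.

A drone can take at most two deliveries, and at most one heavy one. A heavy delivery of phase $i$ fits with a light delivery of phase $i'$ exactly when $i'\le i$.

*Intervals.* The adversary keeps a *window*, equal to $[2i,2i+1]$ at the start of phase $i$. If the window is $[a,a+9\ell]$, the next delivery gets the interval $[a,a+3\ell]$. The adversary then makes one of two moves.

- It *pins* the delivery, and the window becomes $[a+\ell,a+2\ell]$.
- It does not pin the delivery, and the window becomes $[a+6\ell,a+9\ell]$.

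Only heavy deliveries are pinned, and at most $k$ in each phase.

Launch times increase, and all later intervals of the phase lie in the new window. So *two deliveries conflict exactly when they belong to the same phase and the earlier one is pinned.* The interval of a delivery does not depend on whether that delivery will be pinned. The costs do not depend on the pins at all.

**Lemma 3.2.** *Every such instance has $\omega\le k+1$, $BP=m$ and $OPT\le m+\lceil k/2\rceil$.*

*Proof.* All members of a clique except the last are pinned in one phase, so $\omega\le k+1$. Exactly $m$ deliveries cost more than $\frac12$, and the light deliveries can be paired with the heavy ones of their own phase. So $BP=m$.

To build a solution, give each of those $m$ deliveries its own drone. Go through the phases with a stock of light deliveries, initially empty. Suppose phase $i$ has $p_i$ pinned deliveries. Pair each unpinned heavy delivery with a light one of phase $i$. Pair the pinned ones with members of the stock while it lasts. Then add the $p_i$ remaining light deliveries of phase $i$ to the stock.

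All these pairs are compatible and fit in one battery. The size of the stock changes from $z$ to $\max(z-p_i,0)+p_i=\max(z,p_i)$, so it never exceeds $k$. Light deliveries are pairwise compatible, so the final stock fits on $\lceil k/2\rceil$ more drones. ∎

Now consider a run of a sweep algorithm. A heavy delivery is *fresh* if it is assigned to an empty drone. It is *lonely* if it is alone on its drone at the end. Let $u_i$ be the number of lonely heavy deliveries in phases $1,\dots,i$, with $u_0=0$.

**Lemma 3.3.** *In every run:*

1. *A heavy delivery that is fresh and pinned is lonely.*
2. *At most $u_{i-1}$ heavy deliveries of phase $i$ are not fresh.*
3. *At least $m+u_t/2$ drones are used.*

*Proof.* (1) The delivery conflicts with all later deliveries of its phase. Every delivery after that phase is too costly to join it.

For the other parts, note that phases $1,\dots,i$ contain equally many heavy and light deliveries. Each of their heavy deliveries that is not lonely shares a drone with one of their light deliveries. So exactly $u_i$ of their light deliveries do not share a drone with a heavy delivery of phases $1,\dots,i$.

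(2) A heavy delivery of phase $i$ that is not fresh joins a light delivery of an earlier phase. Only $u_{i-1}$ of these are available, and each can be joined once.

(3) The deliveries of cost above $\frac12$ occupy $m$ drones. The $u_t$ light deliveries without a heavy partner need at least $u_t/2$ more. ∎

### 3.3 The Lower Bound

By Lemma 3.3, an algorithm can protect heavy deliveries from being pinned alone only in proportion to the number it has already lost. The adversary makes each phase too large for this protection.

**Theorem 3.4.** *Let $k,m\ge1$ be integers. For every sweep algorithm there is an instance with $BP=m$, $\omega\le k+1$ and $OPT\le m+\lceil k/2\rceil$ on which the algorithm uses at least*

1. *$m+\sqrt{km/2}-3k/4$ drones, if it is deterministic;*
2. *$m+(\sqrt{km}-k)/6$ drones in expectation, if it is randomized.*

*The algorithm may depend on $k$ and $m$.*

*Proof.* Lemma 3.2 gives the stated properties of the instances.

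(1) Let $t\ge0$ be the largest integer with $kt(t+1)/2\le m$, and let $D_i=ik$. The adversary pins each fresh delivery until it has pinned $k$ in the current phase.

By Lemma 3.3(2), phase $i$ has at least $ik-u_{i-1}$ fresh deliveries. By Lemma 3.3(1),
$$u_i\ \ge\ u_{i-1}+\min\{k,\ ik-u_{i-1}\}\ =\ \min\{u_{i-1}+k,\ ik\}.$$
Induction gives $u_t\ge kt$.

The choice of $t$ gives $2m/k<(t+1)(t+2)<(t+\frac32)^2$. Hence $kt>\sqrt{2km}-3k/2$, and Lemma 3.3(3) proves the claim.

(2) We give a distribution of instances on which every deterministic algorithm has the stated expectation. Averaging over the random choices of the algorithm then yields one bad instance.

Let $t=\lfloor\sqrt{m/k}\rfloor$. If $t=0$ the bound is below $m$, so assume $t\ge1$. Let $D_i=kt$ for all $i$.

Toss an independent coin for each heavy delivery, with heads probability $1/t$. Call a heavy delivery *eligible* if fewer than $k$ deliveries of its phase were pinned before it. Pin it if it is eligible and its coin shows heads.

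Fix a phase $i$. Let $e$ count its eligible deliveries and $p$ its pinned ones. Let $e'$ and $p'$ count the fresh deliveries among these. Whether a delivery is eligible, and whether it is fresh, depend only on earlier coins. Therefore
$$\mathbb E[p]=\mathbb E[e]/t,\qquad \mathbb E[p']=\mathbb E[e']/t .$$
Lemma 3.3 gives $e'\ge e-u_{i-1}$ and $u_i\ge u_{i-1}+p'$. So
$$\mathbb E[u_i]\ \ge\ (1-1/t)\,\mathbb E[u_{i-1}]+\mathbb E[p].$$

Split the $kt$ coins of the phase into $k$ blocks of $t$. The number $p$ is the minimum of $k$ and the number of heads, so it is at least the number of blocks containing a head. Hence $\mathbb E[p]\ge\beta k$, where $\beta=1-(1-1/t)^t>0.63$. Solving the recurrence,
$$\mathbb E[u_t]\ \ge\ \beta k\sum_{i=0}^{t-1}(1-1/t)^i\ =\ \beta^2kt\ \ge\ kt/3 .$$
Since $kt\ge\sqrt{km}-k$, Lemma 3.3(3) completes the proof. ∎

The case $k=1$ already shows that no sweep algorithm guarantees $OPT+f(\omega)$ drones, for any function $f$. Large $k$ gives a trade-off between the two coefficients.

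**Corollary 3.5.** *Let $0<\varepsilon\le1$ and $C\ge0$. Suppose a sweep algorithm uses at most $(1+\varepsilon)OPT+C\omega+o(OPT)$ drones on every instance. Then $C\ge\frac1{8\varepsilon}-2$ if it is deterministic. If it is randomized and the bound holds in expectation, then $C\ge\frac1{144\varepsilon}-2$.*

*Proof.* Apply Theorem 3.4 with $m=\lceil xk\rceil$ for a fixed $x>0$. Divide by $k$ and let $k\to\infty$. In the deterministic case,
$$x+\sqrt{x/2}-\tfrac34\ \le\ (1+\varepsilon)\left(x+\tfrac12\right)+C,$$
and we take $x=1/(8\varepsilon^2)$. In the randomized case the left side is $x+(\sqrt x-1)/6$, and we take $x=1/(144\varepsilon^2)$. ∎

## 4 Approximation Algorithms

We present two algorithms. SlotsAndPools is a sweep algorithm that matches Theorem 3.4. Replan gives the bounds in $\Delta$ and the offline bounds in $\omega$. Both start from a given plan, and from now on $m$ denotes its number of drones. In particular, $\sum_jc_j\le m$.

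### 4.1 Approximation Algorithm for DDP using Slots and Pools

The algorithm takes an integer parameter $q$ with $1\le q\le m$. It reserves $q$ interchangeable places for each group of $q$ deliveries of similar cost. When all remaining places of a group are on busy drones, it releases them for use by other deliveries.

**Variable Specification:** The $m$ drones of the plan are *original*, and drones opened later are *extra*.

- *Slots.* Each delivery $j$ defines a slot. This is a portion of size $c_j$ of the battery of the drone to which the plan assigns $j$. A slot is used by at most one delivery.
- *Classes.* Let $J=\lceil\log_2(2m/q)\rceil\ge1$ and $s_r=2^{-r}$. For $0\le r<J$, class $r$ consists of the $n_r$ deliveries with cost in $(s_r/2,s_r]$. Class $J$ consists of those with cost at most $s_J$.
- *Groups.* Each class $r<J$ is sorted by non-increasing cost and cut into groups of $q$ deliveries, the last possibly smaller. Its first group *owns* no slots. Each later group owns the $q$ slots defined by the preceding group, and each of these slots is large enough for any member. Class $J$ is a single group and owns the slots defined by its own members.
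- *Pockets and pools.* A pocket is a portion of one battery that several deliveries may share. Its *room* is its unused size. Each class has a pool of pockets, initially empty.
- *Closing.* Every group starts open. To close a group, we merge its unused slots into one pocket on each drone that has any. These pockets join the pool of its class.

> **Algorithm 1: SlotsAndPools$(q)$**
>
> 1. Close the first group of each class $r<J$, and the group of class $J$.
> 2. For $j=1,\dots,n$, with $F$ the group and $r$ the class of $j$:
>    - (a) If $F$ is open and owns an unused slot on an idle drone, assign $j$ to that slot and go to the next delivery.
>    - (b) If $F$ is open, close it.
>    - (c) If pool $r$ has no pocket with room at least $c_j$ on an idle drone, open an extra drone. Add its whole battery to pool $r$ as one pocket.
>    - (d) Assign $j$ to a pocket of pool $r$ that has room at least $c_j$ and lies on an idle drone.

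**Lemma 4.1.** *Algorithm 1 is a sweep algorithm, returns a solution, and runs in polynomial time.*

*Proof.* The slots, classes and groups depend only on the plan and the costs. The intervals are used only to test which drones are idle, and each delivery goes to an idle drone. The slots and pockets of a drone are disjoint portions of its battery, and none is overfilled. There are $O(n)$ slots and pockets, and each step scans them a constant number of times. ∎

**Lemma 4.2.** *Let $a_r$ be the number of extra drones opened for class $r$. Then*
$$a_r\le2\omega+2s_r\Big(q+\frac{\omega n_r}{q}\Big)\quad(r<J),\qquad a_J\le2\omega+2s_Jm .$$

*Proof.* Assume $a_r\ge1$, and consider the moment just before the last extra drone of class $r$ is opened, for a delivery $j$. Call a pocket of pool $r$ *original* if it lies on an original drone. Let $\pi$ be the number of original pockets.

A group closed in step (b) has all its unused slots on busy drones, so it creates fewer than $\omega$ pockets. A class $r<J$ has at most $n_r/q$ groups after the first. Hence $\pi\le\omega n_r/q$ for $r<J$. For $r=J$ we have $\pi\le m$.

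Next we compare these pockets with the deliveries sent to the pool. When a group is closed in step (b), it has at least as many unused slots as unassigned members, and each slot is large enough for each member. So the pockets it creates have total size at least the total cost of the members it will send to the pool. The same holds for the group of class $J$. The only exception is the first group of a class $r<J$, whose total cost is at most $qs_r$.

Let $z=qs_r$ for $r<J$, and $z=0$ for $r=J$. Let $\Lambda$ be the total load of the extra drones of class $r$. Each delivery sent to the pool lies in an original pocket or on one of these drones. Therefore
$$\Lambda\ \le\ z+(\text{total room in original pockets}).$$

Suppose $k_1$ original drones and $k_2$ extra drones of class $r$ are busy, so $k_1+k_2\le\omega-1$. The pockets on the busy original drones have total room at most $k_1$. Every pocket of pool $r$ on an idle drone has room less than $c_j\le s_r$. Hence $\Lambda\le z+k_1+s_r\pi$.

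Each of the $a_r-1-k_2$ idle extra drones of class $r$ has load above $\frac12$. For $r=0$, it carries a delivery of cost above $\frac12$. For $r\ge1$, its room is less than $s_r\le\frac12$. Thus
$$\tfrac12(a_r-1-k_2)\ \le\ z+k_1+s_r\pi ,$$
which gives $a_r\le2\omega+2z+2s_r\pi$. Substituting the values of $z$ and the bounds on $\pi$ proves the lemma. ∎

**Theorem 4.3.** *Given a plan with $m$ drones and an integer $1\le q\le m$, Algorithm 1 uses at most $m+5q+6\omega m/q+6\omega$ drones. In particular:*

1. *For $0<\varepsilon\le1$ and $q=\lceil\varepsilon m/5\rceil$, it uses at most $(1+\varepsilon)m+41\omega/\varepsilon$ drones.*
2. *If a bound $w\ge\omega$ is known and $q=\min\{m,\lceil\sqrt{wm}\rceil\}$, it uses at most $m+11\sqrt{wm}+12w$ drones.*

*Proof.* We have
$$\sum_{r<J}s_r\le2,\qquad \sum_{r<J}s_rn_r\le2\sum_jc_j\le2m,\qquad 2s_Jm\le q .$$
Also $J+1\le\log_2(m/q)+3\le m/q+3$. Summing Lemma 4.2 over the classes gives
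$$\sum_{r=0}^Ja_r\ \le\ 2\omega\Big(\frac mq+3\Big)+4q+\frac{4\omega m}{q}+q\ =\ 5q+\frac{6\omega m}q+6\omega .$$

In (1) this is at most $\varepsilon m+5+30\omega/\varepsilon+6\omega$. In (2) it is at most $11\sqrt{wm}+6w+5$ when $w\le m$, and at most $5m+12w$ when $w>m$. ∎

With the plan of [12], part (1) gives $(1+\varepsilon)OPT+41\omega/\varepsilon+o(OPT)$ drones in polynomial time. So Corollary 3.5 is tight up to a constant factor as $\varepsilon\to0$. With an optimal plan, part (2) matches Theorem 3.4 up to a constant factor in the additive term, once $m$ is large compared with $k$.

### 4.2 Approximation Algorithms for DDP using Replanning

The subroutine Replan receives a plan, a graph $H$ on the deliveries, two disjoint sets $X$ and $Y$ of deliveries, and an integer $d$. It removes $Y$ from the plan and puts it back one delivery at a time. The order of reinsertion is what makes it work: the next delivery always comes from the most costly remaining piece. This is the greedy colouring of an interval graph, applied to the battery axis instead of the time axis.

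> **Algorithm 2: Replan$(H,X,Y,d)$**
>
> 1. For each drone of the plan, remove its deliveries in $Y$. They form a *piece*, possibly empty, and the drone is the *host* of this piece.
> 2. Add $d$ empty drones, called *spares*.
> 3. While some piece is nonempty:
>    - (a) Take a piece $Q$ of largest total cost, and any $y\in Q$.
>    - (b) Among the host of $Q$ and the $d$ spares, choose a drone $b$ that carries no $H$-neighbour of $y$ from $X\cup Y$.
>    - (c) Move $y$ from $Q$ to $b$. Make $b$ the host of $Q$, and make the other $d$ of these drones the spares.

**Lemma 4.4.** *Suppose each $y\in Y$ has at most $d$ neighbours in $X\cup Y$ in the graph $H$. Then Algorithm 2 returns, in polynomial time, a plan with at most $d$ more drones that is unchanged outside $Y$. In this plan no $y\in Y$ shares a drone with an $H$-neighbour from $X\cup Y$.*

*Proof.* Step (b) has $d+1$ candidates and excludes at most $d$, so it succeeds. It also ensures the last assertion.

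For the battery budget we maintain two conditions:

- each host has remaining charge at least the cost of its piece;
- each spare has remaining charge at least the cost of every piece.

Both hold after step 2. Suppose the piece $Q$ chosen in step (a) costs $f$. Then all $d+1$ candidates have remaining charge at least $f$. After the move, $b$ has at least $f-c_y$ left, which is the new cost of $Q$. The other $d$ candidates still have at least $f$, and no piece costs more than $f$. So both conditions persist. The loop runs $|Y|$ times. ∎

**Lemma 4.5.** *Let $V_1,\dots,V_p$ partition the deliveries. Suppose each member of $V_i$ conflicts with at most $d_i$ members of $V_1\cup\dots\cup V_i$. Then a plan with $m$ drones can be turned, in polynomial time, into a solution with at most $m+\sum_id_i$ drones.*

*Proof.* For $i=1,\dots,p$, call Replan$(G,\,V_1\cup\dots\cup V_{i-1},\,V_i,\,d_i)$. By Lemma 4.4, after call $i$ no two conflicting members of $V_1\cup\dots\cup V_i$ share a drone. ∎

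**Theorem 4.6.** *A plan with $m$ drones can be turned, offline and in polynomial time, into a solution with at most $m+\Delta$ drones. This holds for an arbitrary conflict graph. For all $m\ge1$ and $\Delta\ge0$, some DDP instance has $BP=m$, maximum degree $\Delta$, $\omega=\Delta+1$ and $OPT=m+\Delta$.*

*Proof.* Apply Lemma 4.5 with a single part. Neither lemma uses that $G$ is an interval graph.

For the example, take $\Delta+1$ pairwise conflicting deliveries of cost $1/(\Delta+1)$. Add $m-1$ deliveries of cost 1 that conflict with nothing. No two deliveries can share a drone in a solution. ∎

This example completes the sweep entry for $\omega$ in the table. On instances with $BP=m$ and $\omega\le k+1$, it and Theorem 3.4 force an excess over $m$ of at least
$$\max\Big\{k,\ \frac{\sqrt{km}-k}{6}\Big\}\ \ge\ \frac{\sqrt{km}+k}{8}.$$

**Theorem 4.7.** *Given a plan with $m$ drones, a polynomial-time sweep algorithm uses at most $m+2\Delta$ drones if $\Delta$ is known in advance. Another uses at most $m+8\Delta$ drones without this knowledge.*

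*Proof.* If $i<j$ conflict, then $I_i$ contains $t_{i+1}^L,\dots,t_j^L$. So $j-i\le\Delta$. Let $H_D$ be the graph that joins any two deliveries whose indices differ by at most $D$. It has maximum degree at most $2D$ and does not depend on the intervals, and $G\subseteq H_\Delta$.

If $\Delta$ is known, call Replan$(H_\Delta,\emptyset,\{1,\dots,n\},2\Delta)$ before the first launch, and follow the resulting plan.

Otherwise start with $D=0$. When $I_j$ is shown, let $\sigma_j\le\Delta$ be the largest value of $j-i$ over earlier neighbours $i$ of $j$, or 0 if there are none. If $\sigma_j>D$, raise $D$ to the least power of two that is at least $\sigma_j$, and call
$$\text{Replan}\big(H_D,\{1,\dots,j-1\},\{j,\dots,n\},2D\big).$$
In either case, assign $j$ according to the current plan.

No call changes an earlier assignment. Every earlier neighbour of $j$ is an $H_D$-neighbour of $j$, so the chosen drone is idle. If any call is made, the final $D$ is less than $2\Delta$. The calls then add at most $2(1+2+4+\dots+D)<8\Delta$ drones. ∎

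**Theorem 4.8.** *A plan with $m$ drones can be turned, offline and in polynomial time, into a solution with at most*
$$m+\min\big\{2\omega^2,\ 8\omega\log_2(2+2m/\omega)\big\}$$
*drones. For every $0<\varepsilon\le1$, this is at most $(1+\varepsilon)m+8\omega\log_2(24/\varepsilon)$.*

*Proof.* *The first bound.* From the inclusion-maximal intervals, choose a minimal subfamily $V_1$ that covers the union of all intervals. Remove it and repeat, obtaining layers $V_2,V_3,\dots$. Each removal lowers the maximum clique size, so there are at most $\omega$ layers.

By minimality, no point lies in three members of one layer. Let $I\in V_i$ and $i'\le i$. By maximality, a member of $V_{i'}$ that meets $I$ contains an endpoint of $I$. So $I$ meets at most four members of each earlier layer, and at most two other members of its own. Lemma 4.5 with $d_i=4i-2$ adds at most $2\omega^2$ drones.

*The second bound.* If $m<2\omega$, the second algorithm of [10] uses at most $2m+\omega\le m+3\omega$ drones. So assume $m\ge2\omega$. Every set $R$ of deliveries spans at most $\omega|R|$ edges of $G$, because each delivery has fewer than $\omega$ earlier neighbours.

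Let $Z_0$ be the set of deliveries of cost above $\omega/m$, so $|Z_0|\le m^2/\omega$. Start with $Z=Z_0$. While some delivery outside $Z$ has at least $2\omega$ neighbours in $Z$, add it to $Z$. Counting edges gives $2\omega(|Z|-|Z_0|)\le\omega|Z|$. Hence $|Z|\le2m^2/\omega$.

In any set $R$, at least half of the members have at most $4\omega$ neighbours in $R$. Starting from $Z$, remove all such members, and do this $p=\lceil2\log_2(m/\omega)\rceil\ge2$ times in total. At most $2\omega$ deliveries remain.

Let these form $V_1$, and let $V_2,\dots,V_{p+1}$ be the removed sets in reverse order. Lemma 4.5, applied to the deliveries of $Z$ with all $d_i=4\omega$, serves $Z$ with $N=m+4\omega(p+1)$ drones, some possibly empty. We have
$$m+12\omega\ \le\ N\ \le\ m+8\omega\log_2(2m/\omega).$$

Now insert the deliveries outside $Z$ in launch order. Each costs at most $\omega/m$. Each has fewer than $2\omega$ neighbours in $Z$ and fewer than $\omega$ earlier neighbours outside $Z$. So it is compatible with at least $m+9\omega$ of the $N$ drones. If it fitted on none of them, their total load would exceed
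$$(m+9\omega)(1-\omega/m)\ =\ m+8\omega-9\omega^2/m\ >\ m,$$
which is impossible. Hence $N$ drones suffice.

*The last assertion.* With $x=m/\omega$, use $2+2x\le(24/\varepsilon)(1+\varepsilon x/12)$ and $\log_2(1+y)\le3y/2$ for $y\ge0$. ∎

## 5 Conclusion

We have determined, up to constant factors, how far the guarantee $2OPT+\omega$ can be improved by algorithms that know the costs and work in launch order. Lowering the factor 2 to $1+\varepsilon$ raises the coefficient of $\omega$ to $\Theta(1/\varepsilon)$. Lowering it to 1 costs $\Theta(\sqrt{\omega\,OPT})$ additional drones when $\omega\ge2$ and $OPT$ is large compared with $\omega$. In contrast, the guarantee $2OPT+\Delta+1$ improves in polynomial time to $OPT+2\Delta+O(1+\log^2OPT)$ in launch order when $\Delta$ is known. Offline it improves to $OPT+\Delta+O(1+\log^2OPT)$.

Our hard instances use intervals of very different lengths, and some spread is necessary. If all lengths are positive and within a factor $\rho$ of each other, the neighbours of any interval can be pierced by at most $\rho+2$ of its points. Then $\Delta\le(\rho+2)\omega$, and Theorem 4.7 gives $m+O(\rho\omega)$ drones.

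Two questions remain. The first is the exact constant in front of $\sqrt{\omega\,OPT}$. The second concerns the offline problem, where we have not closed the gap between the example of Theorem 4.6 and the bound of Theorem 4.8: is $OPT\le BP+O(\omega)$, or even $OPT\le BP+\omega-1$, for every instance?
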